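# A SHORT PROOF OF THE RUPPERT–WAND THEOREM ON MULTIVARIATE LOCAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

> Ruppert and Wand found the leading conditional bias and variance of the local linear regression estimator with a general bandwidth matrix $H$. We give a short, self-contained proof of their theorem for interior points. It uses one scalar law of large numbers three times, and needs neither the bias vector nor the sandwich covariance matrix of the usual derivations. The kernel is bounded, compactly supported and of second order, and may change sign. At the point of estimation, the design density and conditional variance are continuous and positive, and the regression function is twice differentiable. We require $H\to0$ and $n|H|^{1/2}\to\infty$, but no bound on the condition number of $H$. With suitable smoothness, the argument extends to boundary points, higher degrees and derivatives, provided the local moment matrix has a bounded inverse.

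*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Bandwidth matrix, conditional bias, conditional variance, equivalent kernel, local polynomial regression.

## 1. Introduction.

Local linear fitting, which entered regression through Stone (1977) and Cleveland (1979), is now a standard method of smoothing. Its theory rests on two formulas, one for the bias and one for the variance. For a single predictor they are due to Fan (1992, 1993) and Fan and Gijbels (1992). For several predictors and a full bandwidth matrix they form Theorem 2.1 of Ruppert and Wand (1994), a paper cited below as RW. Our purpose is to simplify the proof of that theorem.

Suppose that $X_1,\dots,X_n$ are independent with density $f$ on $\mathbb R^d$, and that

$$Y_i=m(X_i)+v^{1/2}(X_i)\varepsilon_i,$$

where the errors are i.i.d., have mean 0 and variance 1, and are independent of the design. Given a kernel $K$ and a symmetric positive definite matrix $H$, put $K_H(u)=|H|^{-1/2}K(H^{-1/2}u)$. The local linear estimator of $m(x)$ is

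$$\widehat m(x;H)=e_1^T(X_x^TW_xX_x)^{-1}X_x^TW_xY. \tag{1.1}$$

Here $X_x$ has rows $(1,(X_i-x)^T)$, $W_x$ is diagonal with entries $K_H(X_i-x)$, $Y$ is the vector of responses and $e_1=(1,0,\dots,0)^T$.

RW expand the matrices in the conditional mean and variance of (1.1) block by block, tracking the different orders of the blocks through an inversion. Bickel and Li (2007) follow the same plan on manifolds. The simplest earlier derivation known to us first rescales the predictors, as in Fan and Gijbels [(1996), Chapter 3] for $d=1$ and Masry (1996) for a scalar bandwidth. Rescaling puts all blocks on one scale. One must still find the limits of a moment matrix, a bias vector and a covariance matrix, bound the Taylor remainder, and multiply the results together.

The proof below keeps only the first of these three arrays, and uses it to show that the weight of each response is its kernel weight times a factor uniformly close to 1. This is the known *equivalent kernel* approximation; see Lejeune (1985), Müller (1987), Fan and Gijbels (1996) and Fan, Gasser, Gijbels, Brockmann and Engel (1997). Arguing from the weights and their reproduction of polynomials is also classical. Stone (1980) and Tsybakov [(2009), Section 1.6] obtain rates in this way, and Fan (1993) works with the explicit univariate weights. We claim none of these ideas. Our contribution is to combine them with a law of large numbers that tolerates small, arbitrarily dependent perturbations. One statement then absorbs the error in the weights, the Taylor remainder and the variation of $v$, and gives the exact constants.

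Section 2 contains the whole proof. Section 3, which is not needed for the main theorem, derives the other pointwise expansions of RW under explicit nondegeneracy and bandwidth conditions.

## 2. Conditional bias and variance.

Fix $x\in\mathbb R^d$. Our assumptions are these.

**(B1)** $K$ is bounded and vanishes outside a closed ball $B$ centered at 0. Also $\int K=1$, $\int uK(u)\,du=0$ and $\int uu^TK(u)\,du=\mu_2(K)I$, with $\mu_2(K)\ne0$.

**(B2)** $f$ and $v$ are continuous and positive at $x$, and $m$ is twice differentiable at $x$, with Hessian $\mathcal H_m(x)$.

**(B3)** $H=H_n$ is nonrandom, $\operatorname{tr}(H)\to0$ and $n|H|^{1/2}\to\infty$.

Write $R(K)=\int K^2$ and

$$U_i=H^{-1/2}(X_i-x),\qquad n_x=n|H|^{1/2}f(x),\qquad k_i=K(U_i)/n_x. \tag{2.1}$$

Sums and maxima over $i$ are restricted to $U_i\in B$, and are 0 if there is no such $i$. Since $\|H^{1/2}u\|^2\le\operatorname{tr}(H)\|u\|^2$, the corresponding $X_i$ lie within $O\{\operatorname{tr}(H)^{1/2}\}$ of $x$.

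The only probabilistic tool is the following averaging rule, proved in Lemma 2.1. For nonrandom, uniformly bounded, measurable functions $g_n$ on $B$, and any random variables $y_i=y_{ni}$,

$$\max_i|y_i-g_n(U_i)|=o_P(1)\quad\Longrightarrow\quad\sum_i k_iy_i=\int Kg_n+o_P(1). \tag{2.2}$$

**THEOREM 2.1** (Ruppert and Wand). *Under* (B1)–(B3), *the estimator* (1.1) *is defined with probability tending to* 1, *and*

$$E\{\widehat m(x;H)-m(x)\mid X_1,\dots,X_n\}=\tfrac12\mu_2(K)\operatorname{tr}\{H\mathcal H_m(x)\}+o_P\{\operatorname{tr}(H)\}, \tag{2.3}$$

$$\operatorname{Var}\{\widehat m(x;H)\mid X_1,\dots,X_n\}=\frac{R(K)v(x)}{n|H|^{1/2}f(x)}\{1+o_P(1)\}. \tag{2.4}$$

REMARK 1. These are the conclusions of RW's Theorem 2.1. RW also assume that $f$ is continuously differentiable, that all odd moments of $K$ vanish and that $H$ has bounded condition number. None of this is needed here.

REMARK 2. RW's condition (A3) asks that $n^{-1}|H|\to0$, which is automatic when $H\to0$. It must be read as $n|H|^{1/2}\to\infty$. Indeed, $P(U_1\in B)=O(|H|^{1/2})$. If $n|H|^{1/2}$ is bounded along a subsequence, then along that subsequence $W_x=0$, and (1.1) is undefined, with probability bounded away from 0.

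PROOF OF THEOREM 2.1. *Weights.* Let $z(u)=(1,u^T)^T$. The rows of $X_x$ are $z(U_i)^T\operatorname{diag}(1,H^{1/2})$, and $W_x=nf(x)\operatorname{diag}(k_1,\dots,k_n)$. The scale factors cancel in (1.1), leaving

$$\widehat m(x;H)=\sum_i k_ic_iY_i,\qquad c_i=e_1^TS^{-1}z(U_i),\qquad S=\sum_i k_iz(U_i)z(U_i)^T. \tag{2.5}$$

By (2.2), applied to each entry, $S\to\operatorname{diag}\{1,\mu_2(K)I\}$ in probability. So $S$ is invertible with probability tending to 1, and we work on this event. Moreover $e_1^TS^{-1}\to e_1^T$ in probability. As $z$ is bounded on $B$,

$$\max_i|c_i-1|=o_P(1). \tag{2.6}$$

*Variance.* The conditional variance is $\sum k_i^2c_i^2v(X_i)$. Multiplied by $n_x$, it becomes

$$\sum_i k_i\{c_i^2K(U_i)v(X_i)\}=v(x)R(K)+o_P(1),$$

by (2.6) and (2.2) with $g_n=v(x)K$. This is (2.4).

*Bias.* Since $\sum k_ic_iz(U_i)^T=e_1^TS^{-1}S=e_1^T$, the weights reproduce affine functions. We may therefore subtract from $m$ its tangent plane at $x$ without changing the bias. Taylor's theorem then gives, uniformly on $B$,

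$$\frac{m(x+H^{1/2}u)}{\operatorname{tr}(H)}=g_n(u)+o(1),\qquad g_n(u)=\frac{u^TH^{1/2}\mathcal H_m(x)H^{1/2}u}{2\operatorname{tr}(H)}=O(1).$$

By (2.6) and (2.2), the conditional bias divided by $\operatorname{tr}(H)$ is

$$\sum_i k_i\frac{c_im(X_i)}{\operatorname{tr}(H)}=\int Kg_n+o_P(1)=\frac{\mu_2(K)\operatorname{tr}\{H\mathcal H_m(x)\}}{2\operatorname{tr}(H)}+o_P(1).$$

This is (2.3). □

**LEMMA 2.1.** *Let $K$ be bounded and vanish outside $B$, let $f$ be continuous and positive at $x$, and assume* (B3). *Then* (2.2) *holds.*

PROOF. The $U_i$ are independent with density $(n_x/n)\rho_n$, where $\rho_n(u)=f(x+H^{1/2}u)/f(x)\to1$ uniformly on $B$. Hence, for bounded $g$,

$$E\sum_i k_ig(U_i)=\int Kg\rho_n,\qquad \operatorname{Var}\sum_i k_ig(U_i)\le\frac1{n_x}\int K^2g^2\rho_n. \tag{2.7}$$

Since $n_x\to\infty$, Chebyshev's inequality gives $\sum k_ig_n(U_i)=\int Kg_n+o_P(1)$. Replacing $g_n(U_i)$ by $y_i$ changes the sum by at most $\max|y_i-g_n(U_i)|\sum|k_i|$. This is $o_P(1)$, because $E\sum|k_i|=\int|K|\rho_n=O(1)$. □

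REMARK 3 (What is saved). In addition to $S$, the usual rescaled proof evaluates

$$\sum_i k_iz(U_i)\,U_i^TH^{1/2}\mathcal H_m(x)H^{1/2}U_i\qquad\text{and}\qquad\sum_i k_i^2v(X_i)z(U_i)z(U_i)^T.$$

These involve the third moments of $K$ and the first and second moments of $K^2$, all of which disappear from the answer. Above, each array is replaced by a single scalar average, and the Taylor remainder needs no separate stochastic bound. The gain is a streamlining of that proof rather than a new method.

The saving over the original proof is larger, since we also avoid the block inverse RW (2.11) and the expansion

$$n^{-1}\sum_i K_H(X_i-x)(X_i-x)=\mu_2(K)H\nabla f(x)+o_P(H\mathbf 1)$$

that precedes it. That expansion needs more than (B3). For $d=1$ and $H=h^2$, its left side has random fluctuations of exact order $h(nh)^{-1/2}$, which are $o_P(h^2)$ only if $nh^3\to\infty$. In its place we use only $\sum k_iU_i=o_P(1)$.

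## 3. Extensions.

### 3.1. *Boundary points, higher degrees and derivatives.*

Now allow $x$ to depend on $n$, and let $z(u)$ list all monomials of degree at most $p$. Fix one of them, $u^j$, and let $e$ be the coordinate vector that selects it. Define $S$ and $c_i$ by (2.5), with $e$ in place of $e_1$, and put $\widehat\theta=\sum k_ic_iY_i$.

This estimates the coefficient $\theta$ of $u^j$ in the Taylor expansion of $m(x+H^{1/2}u)$ about $u=0$. For $j=0$ it is the local polynomial estimator of $m(x)$. Set $h=\operatorname{tr}(H)^{1/2}$. For $d=1$, the usual estimator of $m^{(j)}(x)$ is $j!\,h^{-j}\widehat\theta$.

Let $q_s(u)$ be the homogeneous term of degree $s$ in the same Taylor expansion, and define

$$\mathcal D=\{u\in B:x+H^{1/2}u\in\operatorname{supp}(f)\},\qquad N_x=\int_{\mathcal D}zz^TK,\qquad K^*(u)=e^TN_x^{-1}z(u)K(u).$$

**THEOREM 3.1.** *Let $K$ be bounded and vanish outside $B$, assume* (B3), *and let $x=x_n\in\operatorname{supp}(f)$ converge to $x_0$. Suppose that the restrictions of $f$ and $v$ to $\operatorname{supp}(f)$ are continuous and positive at $x_0$, and that $m$ has $p+1$ continuous derivatives near $x_0$. Suppose also that $N_x^{-1}$ exists and is bounded for large $n$. Then $\widehat\theta$ is defined with probability tending to* 1, *and*

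$$E(\widehat\theta-\theta\mid X_1,\dots,X_n)=\int_{\mathcal D}K^*q_{p+1}+o_P(h^{p+1}), \tag{3.1}$$

$$\operatorname{Var}(\widehat\theta\mid X_1,\dots,X_n)=\frac{v(x)}{n_x}\left\{\int_{\mathcal D}(K^*)^2\right\}\{1+o_P(1)\}. \tag{3.2}$$

REMARK 4. For $j=0$ and $p=1,2$, these are the formulas of RW's Theorems 2.2 and 3.1. In their setting $x=x_0+H^{1/2}b$ for a fixed $b$, the condition number of $H$ is at most $L$, and $x_0$ belongs to a convex set $\mathcal C\subset\operatorname{supp}(f)$ with nonempty interior. Our hypothesis on $N_x$ then holds if, in addition, $K\ge0$ everywhere and $K\ge\kappa>0$ near $-b$.

To see this, choose a ball in $\mathcal C-x_0$, with center $y$ and radius $\delta$. By convexity, its multiple by $t\lambda_{\min}(H)^{1/2}$ also lies in $\mathcal C-x_0$ for fixed $t>0$ and large $n$. The image of this multiple under $H^{-1/2}$ contains a ball of radius $t\delta L^{-1/2}$ and lies within $t(\|y\|+\delta)$ of 0. For small $t$, translation by $-b$ gives a ball $B_n\subset\mathcal D$ of fixed radius on which $K\ge\kappa$. Thus $N_x\ge\kappa\int_{B_n}zz^T$. The least eigenvalue of the right side is a positive continuous function of the center of $B_n$, which stays in the compact set $B$.

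PROOF OF THEOREM 3.1. Now $\sup_{\mathcal D}|\rho_n-1|\to0$, and $\rho_n=0$ almost everywhere on $B\setminus\mathcal D$. The proof of Lemma 2.1 therefore gives (2.2) with the integral taken over $\mathcal D$. In particular $S=N_x+o_P(1)$. Since $N_x^{-1}$ is bounded, $S$ is invertible with probability tending to 1, $S^{-1}=N_x^{-1}+o_P(1)$, and

$$\max_i|c_i-c(U_i)|=o_P(1),\qquad\text{where } c(u)=e^TN_x^{-1}z(u)=O(1)\text{ on }B.$$

For the variance, take $y_i=c_i^2K(U_i)v(X_i)$ and $g_n=v(x)c^2K$. The additive error can be written as the relative error in (3.2): since $\int_{\mathcal D}K^*(u)u^j\,du=1$, the Cauchy–Schwarz inequality keeps $\int_{\mathcal D}(K^*)^2$ away from 0.

For the bias, the identity $\sum k_ic_iz(U_i)^T=e^T$ allows us to subtract from $m$ its Taylor polynomial of degree $p$ at $x$. Then take $y_i=c_im(X_i)/h^{p+1}$ and $g_n=cq_{p+1}/h^{p+1}$. □

### 3.2. *The next bias term at interior points.*

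At an interior point, the integral in (3.1) is zero if $p-|j|$ is even and the odd moments of $K$ vanish. RW find the next term by expanding the inverse moment matrix to a further order; for quadratic fits this requires their Lemma 3.1. Both steps can be avoided by subtracting from $q_{p+1}$ its least squares fit

$$\pi(u)=z(u)^TN_x^{-1}\int Kzq_{p+1}.$$

Centering at a population fit is a familiar device; see White (1980) and, for a recent use in local regression, Saidi and Kuchibhotla (2026). Put $\ell(u)=\nabla f(x)^TH^{1/2}u/f(x)$.

**THEOREM 3.2.** *Let $x$ be fixed and $p-|j|$ be even. Suppose that $K$ is bounded, vanishes outside $B$ and has all odd moments zero, and that $\int zz^TK$ is invertible. Let $f$ be positive and differentiable at $x$, and let $m$ have $p+2$ continuous derivatives near $x$. If* (B3) *holds and $n_xh^2\to\infty$, then*

$$E(\widehat\theta-\theta\mid X_1,\dots,X_n)=\int K^*\{q_{p+2}+\ell\,(q_{p+1}-\pi)\}+o_P(h^{p+2}). \tag{3.3}$$

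*When $j=0$, the term $\pi$ may be omitted.*

REMARK 5. For $j=0$, (3.3) gives RW (3.6) and (4.3). For $d=1$ and $j\ge1$, $\int K^*\ell\pi$ is $hf'(x)/f(x)$ times the coefficient of $u^{j-1}$ in $\pi$, which accounts for the subtracted term in RW (4.8).

The condition $n_xh^2\to\infty$ is absent from RW's statements, but appears for $d=1$ in Fan and Gijbels [(1996), Theorem 3.1]. It cannot be dropped in general. Take $d=1$, $p=0$, the uniform kernel, $m(t)=t$ and $f$ constant near $x=0$. The conditional bias is $h\sum k_iU_i/\sum k_i$, which is $hn_x^{-1/2}$ times a variable with a nondegenerate normal limit. Formula (3.3) requires it to be $o_P(h^2)$.

PROOF OF THEOREM 3.2. For large $n$ we have $\mathcal D=B$ and $N_x=\int zz^TK$. Neither $N_x$ nor its inverse links monomials of odd degree with those of even degree. So $\pi$ contains only the degrees $p-1,p-3,\dots$. In particular it has no $u^j$ term, and $\sum k_ic_i\pi(U_i)=0$.

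Put $r=q_{p+1}-\pi$. Subtract the Taylor polynomial of degree $p$ as before, and apply (2.2) to $q_{p+2}$ together with the Taylor remainder. The conditional bias becomes

$$e^TS^{-1}\xi+\int K^*q_{p+2}+o_P(h^{p+2}),\qquad \xi=\sum_i k_iz(U_i)r(U_i).$$

By construction $\int Kzr=0$. Also $r=O(h^{p+1})$ and $\rho_n=1+\ell+o(h)$ uniformly on $B$. By (2.7), $\xi$ has mean $\int Kzr\ell+o(h^{p+2})=O(h^{p+2})$, and its entries have variance $O(h^{2p+2}/n_x)=o(h^{2p+4})$. Since $S^{-1}=N_x^{-1}+o_P(1)$,

$$e^TS^{-1}\xi=\int K^*r\ell+o_P(h^{p+2}),$$

which proves (3.3). Finally, $\ell\pi$ is a polynomial of degree at most $p$ with no constant term. As $\int K^*z^T=e^T$, we have $\int K^*\ell\pi=0$ when $j=0$. □
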